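\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Os}{\mathcal{O}^*}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cx}{\preceq_{\rm cx}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\tr}{\mathop{\rm tr}}

\title{Zeroth-Order Stochastic Convex Optimization\\ via Random Walks and Steiner Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a method that finds an $\epsilon$-minimizer of a bounded convex function on any convex body in $\R^n$ from $\Ot(n^{2.664}\epsilon^{-2})$ noisy function values. The best previous exponent was $2+1/\sqrt2\approx2.707$. The new exponent is below $8/3$, which no bound on cumulative regret can deliver. The method steers an accelerated search by the Steiner point of an unknown level set, and tracks that point with random walks that use only coarse evaluations.
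\end{abstract}

\section{Introduction}

Suppose that $K\subset\R^n$ is a known convex body and $f:K\to[0,1]$ is an unknown convex function. An algorithm may ask for the value of $f$ at any point of $K$, and each answer is corrupted by fresh sub-Gaussian noise. How many questions does it take to find a point whose value is within $\epsilon$ of the infimum?

The answer is ${\rm poly}(n)\,\epsilon^{-2}$ up to logarithms \citep{AFHKR}, and the issue is the power of $n$. \citet{LNR} obtained\footnote{Throughout, $\Ot(\cdot)$ hides a fixed power of $\log(n/\epsilon)$.} $\Ot(n^{14}\epsilon^{-2})$ with a random walk on the epigraph. The power was lowered to $7.5$ by \citet{BLNR}, to $5$ by \citet{Lat} and to $4$ by \citet{Car}. Regret bounds of order $n^{3/2}$ give the power $3$ \citep{FHLM,BJLR}. The best bound we know of is $\Ot(n^{2+1/\sqrt2}\epsilon^{-2})$, due to \citet{ODG}. On the other side, \citet{RH} raised the lower bound $n^2\epsilon^{-2}$ of \citet{Sha} to order $\min\{n^{5/2}\epsilon^{-2},n^2\epsilon^{-4}\}$. They also showed that the regret over $N\ge n^{10/3}$ rounds is at least of order $n^{4/3}\sqrt N$. Converting a regret bound into an optimization bound therefore cannot give a power below $8/3$.

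We prove that $\Ot(n^\zeta\epsilon^{-2})$ queries suffice on every convex body, where
\[
\zeta=\frac{295+11\sqrt5}{120}=2.6633\ldots<\frac83 .
\]
This improves the known upper bound, and shows that optimization has a strictly smaller dimension exponent than regret minimization. It does not close the gap to $5/2$. Like \citet{ODG}, we count only queries. Unlike them, we need sub-Gaussian noise, as in \citet{LNR}, and not just a second moment.

Here is an outline of the method. Its frame is the two-scale scheme of \citet{ODG}. One learns coordinates in which a level set of coarse height $h\gg\epsilon$ has Gaussian width $\Ot(n)$. One then runs an accelerated method on a smoothed objective, using cheap coarse queries to keep the search directions in the level set. The cost is governed by the sum of the squared moves of these directions. That sum can be $n^2$, because a set of width $n$ can have radius $n$. We reduce it to $n^{11/6}$ by restarting the directions from the Steiner point of the level set, cut down by what has been learned so far. The Steiner point travels a total distance comparable to the width. The difficulty is that the set is unknown and the coarse budget pays for only one plain optimization over it, while we need $n^{1/3}$ of them. A recursive solver makes each one cheap enough, and differencing along a binary tree keeps their number small.

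Several ingredients are borrowed. The use of a sampler as a gradient oracle, the use of the width to absorb noise, and the idea of recursing on accelerated subproblems come from \citet{ODG}, although we do not rely on their results. Our solver is a recursive form of gradient sliding \citep{Lan}. The movement bound for Steiner points is due to \citet{BKLLS}, with a functional version by \citet{Sel}. \citet{MG} and \citet{Log} used it to speed up first-order methods with exact oracles on known sets. We also use perturbed leaders \citep{KV,ALST} and multilevel Monte Carlo \citep{Gil}.

\section{Notation}

A query at $x\in K$ returns $f(x)$ plus an independent, centered, $1$-sub-Gaussian variable. We take $\epsilon\le1/2$. Let $L=\max\{L_0,2\log(n/\epsilon)\}$ and $\Gamma=L^{c_0}$, where first $c_0$ and then $L_0$ are chosen as large absolute constants. The letter $C$ denotes absolute constants that do not depend on $c_0$. We write $A\lesssim B$, or $A=\Os(B)$, for $A\le L^CB$. An error of size $\Os(n)$ is thus smaller than any fixed multiple of $\Gamma n$. The symbol $\Ot$ is reserved for costs and may hide powers of $\Gamma$. A quantity is \emph{polynomial} if it is at most $e^{CL}$ and \emph{negligible} if it is at most $e^{-L^2/C}$. Adding dummy coordinates, we may assume $n\ge\Gamma^{100}$.

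Let $\alpha=(\sqrt5-1)/2$, so that $1-\alpha^2=\alpha$. Let $\nu=(4+5\alpha)/(18+6\alpha)=0.3266\ldots$, so that $\zeta=(5+\nu)/2$. Fix a power of two $k\in[n^{1/6},2n^{1/6}]$, a multiple $T\in[n^\nu,2n^\nu]$ of $k$, and
\[
b=\lceil n^{5/6-2\nu}\rceil,\qquad \theta_0=Tb/16,\qquad h=\epsilon(n/T)^{1/4},\qquad \Delta=\Gamma n .
\]
Comparing exponents gives
\begin{equation}\label{par}
\frac n{16k}\le T\theta_0\le Cn^{5/6},\qquad Tb^2\theta_0^\alpha\le Cn,\qquad 2\Gamma b\le\theta_0^{1-\alpha},\qquad b\le T .
\end{equation}
A \emph{unit} of cost is $n^2/h^2$ queries. Our budget is $\Ot(n)$ units.

The vectors $\xi,\xi',\dots$ are independent standard Gaussians. The width of a set $S$ is $w(S)=\E\sup_{x\in S}\ip\xi x$, and $\phi^*$ is the convex conjugate of $\phi$. A function is $\lambda$-smooth if its gradient is $\lambda$-Lipschitz. We write $X\cx Y$ if $\E\chi(X)\le\E\chi(Y)$ for every convex $\chi$. For example, $A\xi\cx B\xi$ if $AA^\top\preceq BB^\top$.

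Place $K$ so that its uniform distribution is centered with identity covariance. Then its gauge satisfies $\E\|\xi\|_K\lesssim1$ \citep{BK}, and $w(K)\lesssim n$ \citep{Mil}. Fix $\sigma=L^{-C}\le L^{-2}$ with $\sigma\,\E\|\xi\|_K\le1$. We remove the constraint by a variant of the extension of \citet{FHLM} in which the unknown part stays bounded.

\begin{lemma}[Convex Extension]\label{ext}
Let $t(x)=\max\{1,\|x\|_K/(1-\epsilon)\}$ and
\[
F_0(x)=\big(1+f(x/t(x))\big)^2,\qquad F_1(x)=\tfrac{16}\epsilon(t(x)-1)-8\log t(x).
\]
Then $F_1$ and $F_0+F_1$ are convex on $\R^n$. If $x$ is an $\epsilon$-minimizer of $F_0+F_1$, then $x/t(x)$ is a $2\epsilon$-minimizer of $f$.
\end{lemma}
\begin{proof}
The function $F_1$ is a convex increasing function of $t(x)$. The perspective $P=t(1+f(x/t))$ is convex in $(x,t)$ and lies in $[t,2t]$. On that range $P^2/t^2-8\log t$ increases in $P$. It is also convex in $(P,t)$, since its Hessian has positive diagonal and determinant $(16-4P^2/t^2)/t^4\ge0$. Hence
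\[
(1+f(x/t))^2+\tfrac{16}\epsilon(t-1)-8\log t
\]
is jointly convex. For $t\ge t(x)$ the map $\lambda\mapsto f(\lambda x/t)$ is convex from $[0,1+\epsilon]$ to $[0,1]$, so its slope at $1$ is at most $1/\epsilon$. The displayed function therefore has $t$-derivative at least $12/\epsilon-8>0$. So $F_0+F_1$ is its minimum over $t\ge t(x)$, and is convex. Finally, $F_1\ge0$, and points of $(1-\epsilon)K$ show that $\min(F_0+F_1)\le(1+\inf f+\epsilon)^2$.
\end{proof}

Put $F=F_0+F_1-\min(F_0+F_1)$, let $x^*$ be a minimizer, and write $F^s(x)=\E F(x+s\xi)\ge F(x)$. Two queries give an unbiased estimate of $F_0(x)$, and $F_1$ is known. We have
\[
\tfrac8\epsilon(\|x\|_K-1)-3\le F(x)\le3+\tfrac{32}\epsilon\|x\|_K .
\]
Call a system of affine coordinates \emph{$(h',D)$-round} if in it
\[
\E F(\sigma\xi)\le h'\qquad\text{and}\qquad w(\{F\le2h'\})\le D .
\]
Then $F(0)\le h'$, and $\{F\le2h'\}$ lies in the open ball of radius $3D$.

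Let $h_0$ be the least number $2^jh\ge64/\epsilon$ with $j\ge0$, and take $\epsilon h_0/64$ as the unit of length. By the bounds on $F$, these coordinates are $(h_0,\Os(n))$-round. In them $F$ has a polynomial Lipschitz constant, and
\begin{equation}\label{rec}
F_1(x+v)-F_1(x)\le N(v)\quad\text{for a sublinear $N$ with }\E N(\xi)\lesssim h_0 .
\end{equation}
All later substitutions $x=m+Bx'$ have $\|B\|\le1$, so they preserve these two properties.

\section{Random Walk with Noisy Values}

In this section we show how to sample from log-concave densities built from $F$, and use the samples to round a level set. The first lemma runs the proximal sampler of \citet{LST}. Its acceptance test combines the polynomial device behind the $K$-convexity estimate \citep{Pis89} with the Poisson estimator of \citet{BPRF}. See \citet{CCDR} for a related use of stochastic queries.

\begin{lemma}[Sampling]\label{samp}
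Let $\ell$ be a known convex $\Lambda$-Lipschitz function, and let $\beta,\Lambda,s^{\pm1},\tau^{\pm1}$ be polynomial. For any $y$, the density proportional to $\exp(-\beta F^s(x)-\ell(x)-|x-y|^2/2\tau)$ can be sampled with negligible total variation error. The expected number of queries is
\[
\Ot\Big(1+\tau\big[(1+\beta)^2/s^2+\beta h_0/s+n\Lambda^2\big]\Big).
\]
\end{lemma}
\begin{proof}
Let $1/\eta$ be $L^C$ times the square bracket. From $x$, the walk sets $z=x+\sqrt\eta\,\xi$ and moves to a draw from the target density multiplied by $e^{-|\cdot-z|^2/2\eta}$. For a $1/\tau$-strongly log-concave target, each step multiplies the relative entropy by at most $(1+\eta/\tau)^{-2}$ \citep{CCSW}. The start $\mathcal N(y,\tau I)$ has polynomial relative entropy, by Gaussian concentration. So $\Ot(1+\tau/\eta)$ steps suffice, and it remains to make one step with $O(1)$ queries.

Merge the two Gaussian factors into one of variance $\eta'\le\eta$. We propose from the known density obtained by dropping $F_0$. Write the proposal as $x_0+\sqrt{\eta'}v$, where $x_0$ is its mode, and let $\chi=\beta F_1^s+\ell$. The density of $v$ relative to the standard Gaussian is proportional to $e^{-d(v)}$, where $d\ge0$ is the excess of $\chi$ over a tangent plane at $x_0$. By \eqref{rec},
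\[
\E d(\xi)=\E\chi(x_0+\sqrt{\eta'}\xi)-\chi(x_0)\le\beta\frac\eta{2s}\E N(\xi)+\Lambda\sqrt{\eta n}\le1 .
\]
By Jensen's inequality this relative density is at most $e$.

Let $U(v)=F_0(x_0+\sqrt{s^2+\eta'}\,v)$ and $U_\rho(v)=\E U(\rho v+\sqrt{1-\rho^2}\xi)$. Put $\rho_0^2=\eta'/(s^2+\eta')$. The missing factor is $e^{-z_0(v)}$, where $z_0=\beta(U_{\rho_0}-U_0)$.

For polynomials $P$ of degree at most $j=\lceil L^2\rceil$, Markov's inequality for derivatives gives $|P(\rho_0)-P(0)|\le2j^2\rho_0\max_{[-1/2,1/2]}|P|$. By duality there is a signed measure $\lambda$ on $[-1/2,1/2]$, of total variation $\|\lambda\|\le2j^2\rho_0$, with $\int P\,d\lambda=P(\rho_0)-P(0)$ for all such $P$. Passing from $U$ to $U_\rho$ multiplies the Hermite component of degree $i$ by $\rho^i$. Hence $\beta\int U_\rho\,d\lambda(\rho)-z_0$ is negligible in Gaussian $L^2$.

Draw $\rho$ from $|\lambda|/\|\lambda\|$. Estimate $U(\rho v+\sqrt{1-\rho^2}\xi)$ by two queries clipped to $[-L,L]$, and multiply by $\beta\|\lambda\|$ and by the sign of $\lambda$ at $\rho$. By the choice of $\eta$, the result $Z$ lies in $[-1,1]$. Its conditional mean $z(v)$ is negligibly far from $z_0$ in $L^2$.

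Take a Poisson$(2)$ number of copies $Z_i$ and accept with probability $\prod_i(1-Z_i)/2$. Given $v$, acceptance has probability $e^{-1-z(v)}\ge e^{-2}$. The function $z_0$ is centered and $1$-Lipschitz, so $e^{-z_0}$ has bounded $L^2$ norm. By Cauchy--Schwarz, $e^{-z}-e^{-z_0}$ is negligible in $L^1$ of the proposal. The accepted point thus has the required law up to negligible error.
\end{proof}

We draw polynomially many samples. By coupling, we may treat them as exact from now on.

Call $\phi$ \emph{regular} if it is a convex function with polynomial Lipschitz constant plus $\lambda|x|^2+\ip gx$, where $0\le\lambda\le C$ and $g$ is arbitrary. Its \emph{envelope} is
\[
\M_\tau\phi(y)=-\log\E e^{-\phi(y+\sqrt\tau\xi)} .
\]
A \emph{draw at $y$} is a sample $X$ from the density proportional to $\exp(-\phi(x)-|x-y|^2/2\tau)$. We write $\bar X$ for its mean.

\begin{lemma}[Envelope]\label{env}
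Let $\phi$ be regular, let $\tau^{\pm1}$ be polynomial, let $X$ be a draw at $y$, and let $u\in\R^n$.
\begin{itemize}
\item[(a)] $\M_\tau\phi$ is convex and $1/\tau$-smooth. It is $1/(\theta+\tau)$-strongly convex if $\phi$ is $1/\theta$-strongly convex. The \emph{sampled gradient} $\hat g=(y-X)/\tau$ satisfies $\hat g-\nabla\M_\tau\phi(y)\cx\xi/\sqrt\tau$.
\item[(b)] $\E\phi(X)+|\bar X-y|^2/2\tau\le\M_\tau\phi(y)\le\phi(u)+|u-y|^2/2\tau+CnL$.
\item[(c)] $\E[\phi(X)+(|X-y|^2+|u-X|^2)/2\tau]\le\phi(u)+|u-y|^2/2\tau+n$.
\end{itemize}
\end{lemma}
\begin{proof}
The gradient is $(y-\bar X)/\tau$ and the Hessian is $I/\tau-{\rm Cov}(X)/\tau^2$. A $1/v$-strongly log-concave vector satisfies $X-\bar X\cx\sqrt v\,\xi$ \citep{Har}, and (a) follows. For (b), use the Gibbs formula
\begin{equation}\label{gibbs}
\M_\tau\phi(y)=\min_\mu\Big\{\int\phi\,d\mu+\KL(\mu\,\|\,\mathcal N(y,\tau I))\Big\},
\end{equation}
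which is attained by the law of $X$. The relative entropy of that law is at least $|\bar X-y|^2/2\tau$. For the upper bound, take $\mu=\mathcal N(u,e^{-CL}I)$. For (c), convexity and integration by parts give
\[
\E\phi(X)-\phi(u)\le\E\ip{\nabla\phi(X)}{X-u}=n-\E\ip{X-y}{X-u}/\tau .\qedhere
\]
\end{proof}

\begin{remark}\label{val}
By (b) and (c), $\phi(X)+|X-y|^2/2\tau$ has expected distance $\Os(n)$ both from its own minimum and from $\M_\tau\phi(y)$. One draw and one estimated value of $\phi$ therefore estimate either quantity.
\end{remark}

The next lemma extracts a Gaussian from a Lipschitz map, in the spirit of the comparison used by \citet{BK}.

\begin{lemma}[Linearization]\label{lin}
Let $p:\R^n\to\R^n$ have a symmetric Jacobian of norm at most one, and let $0<t\le1/2$. Put $q(v)=\E p(tv+\sqrt{1-t^2}\xi)$, and define $r$ by
\[
\E p(\xi)+t\,\E[\nabla p(\xi)]\,v=q(v)+r(v).
\]
For convex $\chi$ with polynomial Lipschitz constant, $\E\chi(q(\xi))\le\E\chi(p(\xi))$. Up to a negligible term, $\E\chi(r(\xi))\le\E\chi(t^2L\xi)$.
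\end{lemma}
\begin{proof}
The first claim is Jensen's inequality. The Maurey--Pisier inequality states that $r(\xi)-\E r(\xi)\cx\frac\pi2\nabla r(\xi)\xi'$ \citep{Pis86}. Both $r$ and $\nabla r$ have mean zero, so two applications give $r(\xi)\cx\frac{\pi^2}4M\xi'$, where $M=\sum_i\xi''_iM_i$ and $M_i=\partial_i\nabla r(\xi)$. Gaussian integration by parts and Bessel's inequality give $\sum_iM_i^2\preceq t^4(1-t^2)^{-1}I$. The bound for matrix Gaussian series \citep{Tro} then yields $P(\|M\|>2t^2s)\le2ne^{-s^2/2}$. So $\frac{\pi^2}4\|M\|\le t^2L$ outside an event whose contribution is negligible.
\end{proof}

\begin{lemma}[Rounding]\label{round}
With $\Ot(n)$ units one can find, with probability at least $1-C/L$, coordinates that are $(h,D)$-round for a known $D\lesssim n$.
\end{lemma}
\begin{proof}
Suppose the coordinates are $(h',D)$-round, with $h'\ge h$ and $D\ge n$. We make them $(h'/2,D')$-round, with $D'=(1+C/L)D+CnL^2/\sigma$ and failure probability $C/L^2$. Starting from $h_0$, at most $CL$ such stages prove the lemma.

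Let $R=3D$, $\psi=(L^2n/h')F^{\sigma/L^2}$ and $\Phi(m)=\E\M_1\psi(m+\xi)$. Convexity and Lemma~\ref{env}(b) give
\begin{equation}\label{shr}
\Phi((1-L^{-2})x^*)\le CnL,\qquad \M_1\psi((1-L^{-2})x)\le2nL^2\ \text{ if }F(x)\le h' .
\end{equation}
They also give $\Phi(m)\ge(L^2n/h')F(m-\nabla\Phi(m))$ and $F(x)\ge h'(|x|/R-1)$. Hence any $m$ with $|\nabla\Phi(m)|\le n/R$ satisfies
\[
|m|\le2R+R\,\Phi(m)/(L^2n),\qquad \Phi(m)\le CnL+(n/R)(|m|+R).
\]
It follows that $\Phi(m)\le CnL$ and $|m|\le3R$. This applies in particular to the minimizer of $\Phi$.

For a convex $1$-smooth function with gradient variance $v$ and a minimizer at distance $O(R)$, $\Ot(R/\delta+v/\delta^2)$ stochastic gradients give a point with expected gradient norm at most $\delta$ \citep{AZ}. Here $v\le2n$, and we take $\delta=n/(RL^2)$. So $\Ot(n)$ draws find an $m$ as above. Each draw costs $\Ot(1)$ units by Lemma~\ref{samp}.

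Let $p(v)$ be the mean of a draw at $m+v$, and put $\bar p=\E p(\xi)$ and $\Sigma=\E\nabla p(\xi)$. Then $\Sigma=\frac12\E(X-X')(X-X')^\top$ for two draws at $m+\xi$, and $X-X'$ is $C$-sub-Gaussian. So $\Ot(n)$ draws give $\hat p$ and $0\preceq\hat\Sigma\preceq I$ with $|\hat p-\bar p|\le\sigma/42$ and $\|\hat\Sigma-\Sigma\|\le1/L$. The new coordinates are
\[
x=\tfrac78\hat p+Bx',\qquad B=\big(I+48(I-\hat\Sigma)\big)^{-1}.
\]

\emph{The mean value.} The matrix $B$ commutes with $\hat\Sigma$, and $B\preceq\hat\Sigma+I/48$. Thus $B\xi\cx(\hat\Sigma+I/48)\xi$. Lemma~\ref{lin} with $t=8\sigma/7$ gives
\[
\tfrac78\hat p+\sigma(\hat\Sigma+\tfrac I{48})\xi=\tfrac78q(\xi)+\tfrac1{24}\big[21r(\xi)\big]+\tfrac1{24}\big[21(\hat p-\bar p)\big]+\tfrac1{24}\big[24\sigma(\hat\Sigma-\Sigma+\tfrac I{48})\xi\big].
\]
We have $\E F(q(\xi))\le h'\Phi(m)/(L^2n)\le h'/4$. At each bracket the mean of $F$ is at most $2h'$. For the first and third, compare with $\sigma\xi$. For the second, conditioning $\sigma\xi$ on a half-space shows that $F\le2h'$ on the ball of radius $\sigma/2$. By convexity the total is at most $h'/2$.

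\emph{The width.} Let $\chi$ be the support function of $\{F\le h'\}$. The new width is
\[
\E\chi(B^{-1}\xi)\le(1+48/L)D+48\,\E\chi((I-\Sigma)\xi).
\]
The map $a(v)=\nabla\M_1\psi(m+v)$ has mean $\nabla\Phi(m)$ and mean Jacobian $I-\Sigma$. By convexity and \eqref{shr}, $(1-L^{-2})\chi(a(\xi))\le2nL^2+\ip{a(\xi)}{m+\xi}$. The last term has mean at most $4n$. Lemma~\ref{lin} applied to $a$ now gives
\[
t\,\E\chi((I-\Sigma)\xi)\le CnL^2+R|\nabla\Phi(m)|+t^2LD .
\]
Since $\sigma\le L^{-2}$, the new width is at most $D'$.
\end{proof}

From now on we use these coordinates, and set $R=3D\lesssim n$. The coarse level set enters only through the penalty
\[
\Psi(x)=(L^4D/h)\,F^{\sigma/2}(x/2)+|x|^2/2n .
\]
Let $G=\sqrt\omega\,\xi$, where $\omega$ is an independent exponential variable of mean one.

\begin{lemma}[The Penalty Absorbs Noise]\label{pen}
If $F(u)\le h$, then $\Psi(u)\lesssim n$. Moreover $\E\Psi^*(LG)\lesssim n$ and $\E\Psi^*(\sqrt2\xi)\lesssim n$.
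\end{lemma}
\begin{proof}
The first claim follows from $F^{\sigma/2}(u/2)\le h$ and $|u|\le R$. Let $\chi$ be the support function of $\{F\le2h\}$. Shrinking $x/2$ towards the origin gives $\ip yx\le2\chi(y)(1+F(x/2)/h)$. Hence $\Psi^*(y)\le L^4D$ whenever $2\chi(y)\le L^4D$. For both random vectors this fails with negligible probability, because $\chi$ is $R$-Lipschitz and $\E\chi(\xi)\le D$. On the exceptional event use $\Psi^*(y)\le n|y|^2/2$.
\end{proof}

\section{Accelerated Query Algorithm}

Call $\phi$ \emph{coarse} if it is the sum of $\lambda'\Psi$ with $\lambda'\in[1,2]$, a known convex $k$-Lipschitz function, and a known quadratic $\lambda|x|^2+\ip gx$ with $0\le\lambda\le C$. Let $w\le1$ and $\tau\le Cn$. By Lemma~\ref{samp},
\begin{equation}\label{cost}
\text{a draw for $w\phi$ plus any linear term costs }\Ot(1+w^2\tau)\text{ units.}
\end{equation}
Here we used that a unit is at least $n^{3/2}$ queries, that $hh_0\le C\sqrt n$, and that $w\tau/\sqrt n\le C(1+w^2\tau)$.

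A single draw minimizes a $1/\theta$-strongly convex coarse function to accuracy $n$, at cost $\theta$. In this section we lower the cost to $\theta^\alpha$. The idea is that a small multiple of the objective itself absorbs the gradient noise, and small multiples are cheap by \eqref{cost}. We begin with the standard inequality behind acceleration.

\begin{lemma}[Accelerated Pass]\label{pass}
Let $J$ be convex and $\lambda$-smooth. Put $A_t=t(t+1)/2$, $A=A_m$ and $a_t=t/A$. Given points $c_t,p_t$ for $1\le t\le m$, let
\[
y_t=(A_{t-1}x_{t-1}+tc_t)/A_t,\qquad x_t=(A_{t-1}x_{t-1}+tp_t)/A_t .
\]
Then $x_m=\sum_ta_tp_t$, and
\[
J(x_m)\le\sum_ta_t\big[J(y_t)+\ip{\nabla J(y_t)}{p_t-y_t}\big]+\frac\lambda A\sum_t|p_t-c_t|^2 .
\]
\end{lemma}
\begin{proof}
Let $l_t\le J$ be the tangent plane at $y_t$. Since $x_t-y_t=t(p_t-c_t)/A_t$, smoothness gives $A_tJ(x_t)\le A_{t-1}l_t(x_{t-1})+t\,l_t(p_t)+\lambda|p_t-c_t|^2$. Sum over $t$.
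\end{proof}

For a coarse $\phi$, put $W(\phi)=n+\E\phi^*(\xi)-\phi^*(0)\ge n$.

\begin{lemma}[Recursive Proximal Step]\label{prox}
Let $\phi$ be coarse, shifted so that $\min\phi=0$. For $g,c\in\R^n$, $w\le1$ and $1/16\le\theta\le Cn$, there is a routine $\mathsf P(g,c,w,\theta)$ of cost $\Ot((1+w^2\theta)^\alpha)$ units. Its output $(p,q)$ satisfies, for every fixed $u$ with $\phi(u)\lesssim n$,
\begin{equation}\label{P}
\E\Big[\ip g{p-u}+w\phi(p)+\frac{|p-c|^2}{8\theta}\Big]\le\frac{|u-c|^2-\E|u-q|^2}{2\theta}+\Os(W(\phi)).
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi=\ip g\cdot+w\phi$, and call $\kappa=w^2\theta$ the size of the call. If $\kappa$ is below a large constant, let $p=q$ be a draw for $\psi$ at $c$ with $\tau=\theta$. Then \eqref{P} follows from Lemma~\ref{env}(c).

Otherwise put $m=\lceil\kappa^{1-\alpha}\rceil$, $\eta=2\theta/A_m$ and $\tau=16\eta$, so that $1\le\tau\le\theta$. The function $J=\M_\tau\psi+|\cdot-c|^2/4\theta$ is $2/\tau$-smooth. Run a pass on $J$ from $c_1=c$. At step $t$ take a sampled gradient $\hat g_t=\nabla J(y_t)+e_t$, and set
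\[
(p_t,c_{t+1})=\mathsf P(\hat g_t,c_t,\tau^{-1/2},t\eta).
\]
By Lemma~\ref{env}(a), $\E\ip{e_t}u=0$ and
\begin{equation}\label{abs}
\E\big[-\ip{e_t}{p_t}-\tau^{-1/2}\phi(p_t)\big]\le\tau^{-1/2}\E\phi^*(-\sqrt\tau e_t)\le\tau^{-1/2}W(\phi).
\end{equation}
Average the inequalities \eqref{P} of the inner calls with weights $a_t$. Their terms $|p_t-c_t|^2/(8\eta A)$ cancel the last sum in Lemma~\ref{pass}, and the distances to $u$ telescope. Since $J$ is $1/2\theta$-strongly convex, we obtain
\[
\E J(x_m)\le J(u)+\frac{|u-c|^2-\E|u-c_{m+1}|^2-\E\sum_ta_t|u-y_t|^2}{4\theta}+W(\phi)+{\rm err},
\]
where err is the error term of the inner calls.

Output $q=(c_{m+1}+\sum_ta_ty_t)/2$, and let $p$ be a draw for $\psi$ at $x_m$. By Lemma~\ref{env},
\[
J(u)\le\psi(u)+\frac{|u-c|^2}{4\theta}+CnL,\qquad \E J(x_m)\ge\E\Big[\psi(p)+\frac{|p-c|^2}{8\theta}\Big]-n .
\]
With convexity of $|u-\cdot|^2$ this gives \eqref{P}. Each level of the recursion adds $\Os(W(\phi))$ to the error, and there are at most $CL$ levels.

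The inner calls have size at most $m/16$, and their last argument lies in $[1/16,\theta]$. Up to the logarithmic factor in \eqref{cost}, the cost therefore obeys $\mathcal C(\kappa)\le C\kappa^\alpha+m\,\mathcal C(m/16)$. As $1-\alpha^2=\alpha$, we have $m(1+m/16)^\alpha\le\kappa^\alpha/2$ for large $\kappa$. Induction gives $\mathcal C(\kappa)\le C(1+\kappa)^\alpha$.
\end{proof}

\begin{lemma}[Solver]\label{solve}
Let $\phi$ be coarse and $1/\theta$-strongly convex, and let $1\le B^2\le\tau\le\theta\le n$. One can find $x$ with $\E\M_\tau\phi(x)-\min\M_\tau\phi\lesssim W(\phi)/B$ at a cost, in units, of
\[
\Ot\big(\sqrt{\theta\tau}+B^\alpha(\theta/\tau)^{(1+\alpha)/2}\big).
\]
\end{lemma}
\begin{proof}
Shift $\phi$ so that $\min\phi=0$, and let $u$ minimize $J=\M_\tau\phi$. A draw at $u$ has mean $u$, so $\phi(u)\le J(u)\lesssim n$. Take the least $m$ with $A_m\ge32\theta/\tau$, and run a pass on $J$ with
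\[
(p_t,c_{t+1})=\mathsf P\big(B\hat g_t,\ c_t,\ B/\sqrt\tau,\ t\tau/8B\big).
\]
Divide \eqref{P} by $B$, and use \eqref{abs} and Lemma~\ref{pass} as before. Since $J$ is $1/2\theta$-strongly convex,
\[
\E J(x_m)-J(u)\le\frac{|u-c_1|^2}{8\theta}+\Os(W(\phi)/B)\le\frac{J(c_1)-J(u)}2+\Os(W(\phi)/B).
\]
The minimizer of the quadratic part of $\phi$ has a polynomial gap. Starting there, $CL$ restarts suffice. A pass makes $m\le C\sqrt{\theta/\tau}$ draws of cost $\Ot(\tau)$ and $m$ calls of size at most $Bm$.
\end{proof}

We will apply the solver to tilted functions $\phi-\ip y\cdot$. For a measure $\mu$ with mean $\bar\mu$, put $\mathcal F(\mu)=\int\phi\,d\mu+\KL(\mu\|\mathcal N(\bar\mu,\tau I))$. By \eqref{gibbs} and a Gaussian shift, the \emph{potential} of $\phi$ has three expressions:
\[
H(y)=-\min\M_\tau(\phi-\ip y\cdot)=\max_\mu\{\ip y{\bar\mu}-\mathcal F(\mu)\}=(\M_\tau\phi)^*(y)-\tau|y|^2/2 .
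\]
By Lemma~\ref{env}, $H$ is convex and $\theta$-smooth, and $\phi^*-CnL\le H\le\phi^*$. The \emph{deficit} of $\mu$ at $y$ is $d=H(y)-\ip y{\bar\mu}+\mathcal F(\mu)$. For every $v$,
\begin{equation}\label{def}
\ip v{\bar\mu}\le H(y+v)-H(y)+d,\qquad\text{and hence}\qquad|\bar\mu-\nabla H(y)|^2\le2\theta d .
\end{equation}
The \emph{response} to $y$ is a draw for $\phi-\ip y\cdot$ at the point $x$ returned by the solver. The \emph{response measure} is its law given $x$. The deficit of this measure is at most the optimality gap of $x$.

The random scale of $G$ is useful for the following reason. For convex $H$, the function $\varrho(v)=\E H(Y+\sqrt v\xi)-H(Y)$ is nonnegative, so $\E\varrho(\omega+v)\le e^v\E\varrho(\omega)$. In other words,
\begin{equation}\label{expo}
\E H(Y+G+\sqrt v\xi')-\E H(Y+G)\le(e^v-1)\big[\E H(Y+G)-H(Y)\big].
\end{equation}

\begin{lemma}[Averaged Response]\label{avg}
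Let $\phi$ be coarse and $1/\theta_0$-strongly convex. Let $B\in[\Gamma b,2\Gamma b]$ be a power of two and $\tau=B^2\theta_0^{2\alpha-1}$. Given $Y$, let $\mu$ be the response measure for $Y+G$, and put $Q=n+\E H(Y+G)-H(Y)$. The expected deficit of $\mu$ is at most $Q/b$. With $\Ot(b\theta_0^\alpha)$ units one can produce $p$ with
\[
\E p=\E\bar\mu,\qquad \E|p-\E p|^2\le\theta_0Q/b .
\]
\end{lemma}
\begin{proof}
For $B'=1,2,4,\dots,B$, let $X_{B'}$ be the response to $y=Y+G$ with parameters $B'$ and $\tau'=B'^2\theta_0^{2\alpha-1}$. By \eqref{par} we have $\tau'\le\theta_0$, and $X_{B'}$ costs $\Ot(B'\theta_0^\alpha)$ units. By \eqref{expo}, $\E W(\phi-\ip y\cdot)\lesssim Q$. The expected optimality gap is thus $\Os(Q/B')$. For $B'=B$ this proves the first claim.

Let $\pi\propto e^{\ip y\cdot-\phi}$, with log-normalizer $\Lambda(y)$, mean $\nabla\Lambda(y)$ and covariance $\Sigma$. The function $\Lambda$ is convex and $\theta_0$-smooth, and $|\Lambda-H|\lesssim n$. Put $\varrho(v)=\E\Lambda(Y+\sqrt v\xi)-\Lambda(Y)$. Then $\E\varrho'(\omega)=\E\varrho(\omega)\lesssim Q$. The heat equation and smoothness give, respectively,
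\[
\E\tr\Sigma=2\E\varrho'(\omega)\lesssim Q,\qquad \E|\nabla\Lambda(y)-\nabla\Lambda(Y)|^2\le2\theta_0\E\varrho(\omega)\lesssim\theta_0Q .
\]
Up to a constant, the solver minimizes $I(x)=-\log\int e^{-|z-x|^2/2\tau'}d\pi(z)$. By Jensen's inequality, $\min I\le\tr\Sigma/2\tau'$. The law of a draw at $x$ has relative entropy at most $I(x)$ with respect to $\pi$. Talagrand's inequality $W_2^2\le2\theta_0\KL$ now yields
\[
\E|X_{B'}-\nabla\Lambda(y)|^2\le2\E\tr\Sigma+4\theta_0\E I(x)\lesssim\theta_0Q/B' .
\]
Let $p$ be the average of $B$ copies of $X_1$ plus, for each $B'\ge2$, the average of $B/B'$ copies of $X_{B'}-X_{B'/2}$. The two terms of a difference share their $G$, and all else is independent. The means telescope to $\E X_B$. Each level has variance $\Os(\theta_0Q/B)$ and cost $\Ot(B\theta_0^\alpha)$.
\end{proof}

\section{Stochastic Convex Optimization}

The algorithm works in phases. A phase starts from a point $x_{\rm in}$ with $F(x_{\rm in})\le\gamma$, where $\epsilon\le\gamma\le h$, and aims to halve $\gamma$. Put $\epsilon'=\gamma/(16\Gamma)$ and
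\[
J=\M_{1/b}\Big(\frac n{\epsilon'}F^{\sigma\epsilon'/h}\Big),\qquad u=(1-\epsilon'/h)x^*,\qquad x_{\rm start}=(1-\epsilon'/h)x_{\rm in}.
\]
Convexity and Lemmas~\ref{env} and \ref{pen} give
\begin{equation}\label{fine}
J\ge0,\qquad J(u)\lesssim n,\qquad\Psi(u)\lesssim n,\qquad|u|\le R,\qquad J(x_{\rm start})\le17\Delta .
\end{equation}
If $J(x)\le18\Delta$, then $|x|\lesssim n$. Indeed, by Lemma~\ref{env}(b), the mean of a draw at $x$ lies in $\{F\le2h\}$ and within distance $n$ of $x$. We call a draw for $J$ a \emph{fine draw}. It costs $\Ot(n^2h^2/(b\epsilon^4))$ queries by Lemma~\ref{samp}.

A \emph{run} keeps an iterate $x$, initially $x_{\rm start}$, and a center $c$. It repeats the following steps until it has executed $10^4T$ blocks.
\begin{enumerate}
\item \textbf{Select} the next point $c_i$ of Lemma~\ref{stein}, and set $c=c_i$.
\item \textbf{Descend} by repeating the block of Lemma~\ref{block}, projecting $c$ on the ball of radius $R$ before each block. A block updates $x$ and may \emph{move} $c$. Stop after $j=10^4T/k$ moves.
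\item \textbf{Cut} with normal $s_i=(c-c_i)/\max\{2r,|c-c_i|\}$ and depth $r=\frac12\sqrt{j\theta_0\Delta/8}$.
\end{enumerate}
The first lemma below limits the number of cuts. The second shows that a block either descends or is likely to move the center.

\begin{lemma}[Chasing the Steiner Point]\label{stein}
There is a selector of total cost $\Ot(n)$ units with the following property. In rounds $i=0,\dots,k-1$ it outputs $c_i$. An adaptive opponent then either stops, or gives $s_i$ with $|s_i|\le1$, defining $\ell_i(x)=(r-\ip{s_i}{x-c_i})_+$. The number $N$ of cuts made satisfies
\[
r\,\E N\lesssim\E Z,\qquad\text{where }Z=n+\sum_{i<N}\ell_i(u).
\]
\end{lemma}
\begin{proof}
After the opponent stops, continue with $\ell_i=0$. The function $\phi_i=\Psi+\sum_{l<i}\ell_l$ is coarse and $1/n$-strongly convex. Use the solver with $\theta=n$, $B=k$ and $\tau=k^2$. Let $H_i$ be the potential of $\phi_i$, let $X_i$ be the response to $\xi$, and let $m_i$ be the mean of $X_i$ given $\phi_i$. A response costs $\Ot(n^{2/3}+n^{1/3+\alpha/2})=\Ot(n^{2/3})$ units.

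Let $c_0$ be the average of $k^2$ copies of $X_0$. For $i\ge1$, let $i'$ be $i$ with its lowest nonzero binary digit set to zero. Let $c_i$ be $c_{i'}$ plus the average of $k(i-i')$ fresh copies of $X_i-X_{i'}$, where both terms use the same $\xi$. This takes $O(k^2\log k)$ responses, which is $\Ot(n)$ units.

\emph{The potential.} The functions $H_i$ decrease with $i$, and $\ip yu-\Os(Z)\le H_i(y)\le\Psi^*(y)$. Let $\bar H_i=\E_\xi H_i(\xi)$. Lemma~\ref{pen} gives $\bar H_0-\bar H_k\lesssim Z$ and $\E_\xi W(\phi_i-\ip\xi\cdot)\lesssim Z$. Given $\phi_i$, the expected deficit $d_i$ of the response measure is therefore $\Os(Z/k)$.

\emph{The estimation error.} Since $\phi_i\ge\phi_{i'}$, the deficit of a measure for $\phi_{i'}$ exceeds its deficit for $\phi_i$ by at most $H_{i'}(\xi)-H_i(\xi)$. A draw has variance at most $k^2n\le n^2/k$. Comparing both responses with $\nabla H_{i'}(\xi)$ through \eqref{def}, we get
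\[
\E|X_i-X_{i'}|^2\lesssim n\,\E[\bar H_{i'}-\bar H_i+Z/k].
\]
Likewise $\E|X_0-u|^2\lesssim n^2$, because a narrow Gaussian at $u$ has expected deficit $\Os(n)$.

The error $c_i-m_i$ is a sum of martingale differences along the chain $i,i',(i')',\dots,0$. Index $i\ge1$ occurs in $i-i'$ chains, and each step $l\to l+1$ lies in at most $\log_2k$ of the intervals $[i',i]$. Hence
\[
\sum_i\E|c_i-m_i|^2\le\frac1k\Big(\E|X_0-u|^2+\sum_{i\ge1}\E|X_i-X_{i'}|^2\Big)\lesssim\frac{n\,\E Z}k .
\]
By Cauchy--Schwarz, $\sum_i\E|c_i-m_i|\lesssim\E Z$.

\emph{The gain from a cut.} Suppose $i<N$, and put $v=s_i/L$. Since $\ell_i(x)\ge r/L-\ip v{x-c_i}$, we have
\[
H_{i+1}(y-v)\le H_i(y)-r/L-\ip v{c_i}\quad\text{for all }y .
\]
By \eqref{def}, $\E_\xi H_i(\xi-v)\ge\bar H_i-\ip v{m_i}-d_i$. Subtracting gives
\[
\E_\xi(H_i-H_{i+1})(\xi-v)\ge(r-|c_i-m_i|)/L-d_i .
\]
The density of $\xi-v$ relative to $\xi$ is at most $3$ outside a set of negligible Gaussian measure. The function $H_i-H_{i+1}$ is nonnegative, and its Gaussian $L^2$ norm is at most $|c_i|$ plus a polynomial. So the left side is at most $3(\bar H_i-\bar H_{i+1})$ plus a term of negligible mean. Summing over $i<N$ completes the proof.
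\end{proof}

We now describe the block at $(x,c)$. Put
\[
\phi=\Psi+|\cdot-c|^2/2\theta_0,\qquad \tilde J(z)=T\big[J(x+(z-x)/T)-J(x)\big].
\]
\begin{enumerate}
\item[(i)] Run the pass of Lemma~\ref{pass} on $\tilde J$ with $m=b$ and $c_t=p_{t-1}$. Let $\hat g_t$ be a sampled gradient of $J$ at $v_t=x+(y_t-x)/T$. For $0\le t\le b$, let $p_t$ be the output of Lemma~\ref{avg} for the function $(1+t/b)\phi$ and the vector $Y_t=-\sum_{s\le t}a_s\hat g_s$. Put $p=\sum_ta_tp_t$.
\item[(ii)] Minimize $J$ on the segment from $x$ to $x+(p-x)/T$ by $\lceil L^2\rceil$ bisection steps, each using the average of $b$ sampled gradients. The new iterate $x'$ is the far end of the segment if the last interval contains it, and the near end of that interval otherwise.
\item[(iii)] With estimates $\hat J$ from Remark~\ref{val}, form the affine function
\[
\hat\ell(z)=\sum_ta_t\big[\hat J(v_t)+\ip{\hat g_t}{z-v_t}\big]-\hat J(x).
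\]
Draw $X$ with density proportional to $e^{-\hat\ell-2\phi}$, and estimate $\hat V=\min(\hat\ell+2\phi)$ as in Remark~\ref{val}. If the estimate is at least $-3\Delta/4$, move the center to $c'=(c+X)/2$.
\end{enumerate}
Each value needed in (iii) is estimated with expected error $\Os(n)$ from $\Ot(\epsilon^{-2})$ queries. The unknown additive constant in $F$ cancels in $\hat\ell$. For $\Psi$ we estimate $\Psi(X)-\Psi(0)$ and use $0\le\Psi(0)\lesssim n$. Apart from these queries, a block takes $\Ot(b)$ fine draws and $\Ot(b^2\theta_0^\alpha+\theta_0)$ units.

\begin{lemma}[Descend or Move]\label{block}
Suppose $2\Delta\le J(x)\le18\Delta$ and $|c|\le R$. There is a random variable $\Err\ge0$ with $\E\Err\lesssim n$ such that:
\begin{itemize}
\item[(a)] $J(x')\le J(x)+\Err/T$;
\item[(b)] if the center moves, then $|u-c'|^2\le|u-c|^2-\theta_0(\Delta/8-\Err)$;
\item[(c)] either $\E J(x')\le J(x)-\Delta/(20T)$, or the center moves with probability at least $1/10$.
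\end{itemize}
\end{lemma}
\begin{proof}
Write $g_t=\nabla J(v_t)=\nabla\tilde J(y_t)$ and $e_t=\hat g_t-g_t$. Given the past, $e_t\cx\sqrt b\,\xi$. Note also that $a_t\le2/b$. Let $H_t,\mu_t$ be the objects of Lemma~\ref{avg} at step $t$, and let $Q_t$ be the expectation of its quantity $Q$. Let $m_t$ be the conditional mean of $p_t$ given everything up to $Y_t$. Put
\[
z_t=\E_G\nabla H_t(Y_t+G),\quad\bar H_t=\E H_t(Y_t+G),\quad P_t=\E\!\int\!\phi\,d\mu_t,\quad P=\frac1b\sum_{t=0}^bP_t .
\]

\emph{Step 1: the regret of the pass.} By Lemma~\ref{pen}, $\E\ip G{\bar\mu_t}\le P_t/L+\Os(n)$. Inequality \eqref{def} with $v=-G$ gives $Q_t\le n+\E\ip G{\bar\mu_t}+Q_t/b$. Also $\bar H_0\le Q_0/b+\E\ip G{\bar\mu_0}-P_0$. Therefore
\begin{equation}\label{Q}
Q_t\le2P_t/L+\Os(n),\qquad\bar H_0\le-P_0/b+\Os(n).
\end{equation}
Compare the deficit of $\mu_t$ for $H_t$ at $Y_t+G$ with its deficit for $H_{t-1}$ at $Y_{t-1}+G$. Bounding the second from below by \eqref{def} and Jensen's inequality, we get
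\begin{equation}\label{btl}
a_t\E\ip{\hat g_t}{m_t}+\frac{\E|m_t-z_{t-1}|^2}{2\theta_0}\le\bar H_{t-1}-\bar H_t+\frac{Q_t-P_t}b .
\end{equation}
Next we remove the noise from $\hat g_t$. Let $Y^-=Y_{t-1}-a_tg_t$. Convex domination and then Jensen's inequality give
\[
\E H_t(Y_t-a_te_t+G)\le\E H_t(Y^-+4\xi'/\sqrt b+G)\le\E H_t(Y_t+4\xi'/\sqrt b+G).
\]
By \eqref{def} with $v=-a_te_t$ and by \eqref{expo}, it follows that $-a_t\E\ip{e_t}{m_t}\le CQ_t/b$. Lemma~\ref{avg} and \eqref{def} also give
\[
\E|p_t-p_{t-1}|^2\le4\E|m_t-z_{t-1}|^2+C\theta_0(Q_t+Q_{t-1})/b .
\]
Insert both bounds in \eqref{btl}, sum over $t$, and use \eqref{Q}:
\begin{equation}\label{reg}
\E\sum_ta_t\ip{g_t}{p_t}+\frac1{8\theta_0}\sum_t\E|p_t-p_{t-1}|^2\le-\bar H_b-\frac P2+\Os(n).
\end{equation}
Define $\bar e=\sum_ta_te_t$ and
\[
\ell(z)=\sum_ta_t\big[\tilde J(y_t)+\ip{g_t}{z-y_t}\big]\le\tilde J(z),\qquad V=\min_z\{\ell(z)+\ip{\bar e}z+2\phi(z)\}.
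\]
We have $\bar H_b\ge\E(2\phi)^*(Y_b)-CnL$. The function $\tilde J$ is $b/T$-smooth, and $b/(TA_b)\le1/8\theta_0$. So Lemma~\ref{pass} and \eqref{reg} give
\begin{equation}\label{key}
\delta+P/2\le\E V+\Os(n),\qquad\text{where }\delta=\E\tilde J(p).
\end{equation}

\emph{Step 2: moments.} Convexity gives $\tilde J(u)\le J(u)-J(x)\le0$, so $\E V\le2\phi(u)\lesssim n^2/\theta_0$. By \eqref{par}, $\delta\ge-18T\Delta\ge-n^2/\theta_0$. Hence \eqref{key} yields $\theta_0P\lesssim n^2$. Since $\E|p_t-c|^2\le2\theta_0P_t+\theta_0Q_t/b$, we get $\sum_t\E|p_t|^2\lesssim bn^2$.

It follows that $\E|p|^2\lesssim n^2$. As $b\le T$, also $\E|v_t|^2\lesssim n^2$ for every $t$. Let $\bar p=\E p$. The martingale sums $\ip{\bar e}u$, $\ip{\bar e}{\bar p}$ and $\sum_ta_t\ip{e_t}{v_t}$ therefore have second moments $\Os(n^2)$. Below, $\Err$ stands for nonnegative variables of mean $\Os(n)$. The variable in the statement is their sum.

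\emph{Step 3: the line search.} Parametrize the segment by $[0,1]$. Each estimated derivative has standard deviation at most $|p-x|/T$. The point $x'$ satisfies the first-order optimality conditions up to the largest of these errors plus $2^{-L^2}b|p-x|^2/T^2$. Thus
\begin{equation}\label{ls}
J(x')\le J(x)+\big(\min\{0,\tilde J(p)\}+\Err\big)/T,
\end{equation}
which proves (a).

\emph{Step 4: a move approaches $u$.} By convexity, $\hat\ell(u)\le J(u)-J(x)+\Err\le-\Delta+\Err$. Lemma~\ref{env}(c) with $\tau=\theta_0/2$ gives
\[
|u-\bar X|^2-|u-c|^2\le\theta_0\big(\hat\ell(u)+2\Psi(u)+n-\hat V\big).
\]
If the center moves, then $\hat V\ge-3\Delta/4-\Err$, so the right side is at most $-\theta_0(\Delta/4-\Err)$. Expanding squares,
\[
|u-c'|^2-|u-c|^2\le\tfrac12\big(|u-\bar X|^2-|u-c|^2\big)+|\ip{X-\bar X}{u-c}|+\tfrac12|X-\bar X|^2 .
\]
The last two terms have mean $\Os(\theta_0n)$, which proves (b).

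\emph{Step 5: the alternative.} If $\delta\le-\Delta/16$, then \eqref{ls} gives the first case of (c). Otherwise put $S=\delta+P/2+\Delta/4>0$. By Jensen's inequality, $\tilde J(\bar p)\le\delta$ and $\phi(\bar p)\le2P$. Taking $z=\bar p$ in the definition of $V$, and using \eqref{key}, we get
\[
V+\Delta/2\le8S+|\ip{\bar e}{\bar p}|,\qquad\E[V+\Delta/2]\ge S+\Delta/4-\Os(n).
\]
Together these imply that $V>-\Delta/2$ with probability at least $1/8$.

Since $\tilde J(x)=0$, convexity gives $\ip{g_t}{y_t-x}\ge\tilde J(y_t)$. Hence, for all $z$,
\begin{align*}
J(v_t)-J(x)+\ip{g_t}{z-v_t}&=\tfrac1T\tilde J(y_t)+(1-\tfrac1T)\ip{g_t}{y_t-x}+\ip{g_t}{z-y_t}\\
&\ge\tilde J(y_t)+\ip{g_t}{z-y_t}.
\end{align*}
So $\hat V\ge V-\Err$. By Markov's inequality, the estimate of $\hat V$ is at least $V-\Delta/4$ with probability at least $39/40$. The center therefore moves with probability at least $1/10$.
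\end{proof}

\begin{theorem}[Bound on Noisy Oracle Calls]\label{main}
Let $K\subset\R^n$ be a convex body and $0<\epsilon\le1/2$. There is an algorithm that makes
\[
\Ot(n^\zeta\epsilon^{-2}),\qquad\zeta=(295+11\sqrt5)/120<2.664,
\]
queries in $K$, each answered with independent centered $1$-sub-Gaussian noise, and has the following guarantee. For every convex $f:K\to[0,1]$, with probability at least $3/4$ it returns $\hat x\in K$ with $f(\hat x)\le\inf_Kf+\epsilon$.
\end{theorem}
\begin{proof}
Round by Lemma~\ref{round}. Then perform phases with $\gamma=h,h/2,\dots$, starting from $x_{\rm in}=0$, until $\gamma<\epsilon$.

Consider one run. For the analysis only, stop it when $J(x)$ first lies outside $[2\Delta,18\Delta]$. Until then Lemma~\ref{block} applies to every block, conditionally on the past. There are at most $k$ cuts.

Projection does not increase the distance to $u$. Summing Lemma~\ref{block}(b) over the $j$ moves before cut $i$ therefore gives
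\[
2\ip{c-c_i}{u-c_i}\ge|c-c_i|^2+4r^2-\theta_0\textstyle\sum\Err .
\]
Dividing by $2\max\{2r,|c-c_i|\}$ shows that $\ell_i(u)\le\theta_0\sum\Err/4r$. By \eqref{par}, $r\ge\sqrt\Gamma\,n/k$. So Lemma~\ref{stein} yields
\[
\E N\lesssim\frac nr+\frac{\theta_0Tn}{r^2}\lesssim\frac k{\sqrt\Gamma}.
\]
The number of moves is at most $j(N+1)$, and its expectation is thus at most $T$.

By Lemma~\ref{block}(c), the expected number of blocks without expected descent $\Delta/(20T)$ is at most $10T$. By Lemma~\ref{block}(a), the total increase of $J$ over the run has mean $\Os(n)$. In view of \eqref{fine}, the expected number of the other blocks is at most $360T$. So the run stops before its $10^4T$ blocks are used with probability at least $0.96$. Stopping above $18\Delta$ has probability $\Os(1/\Gamma)$. Hence, with probability at least $0.9$, some iterate has $J(x)<2\Delta$.

Take a fine draw at every iterate. If $J(x)<2\Delta$, then Lemma~\ref{env}(b) gives $\E F(X)\le2\Gamma\epsilon'=\gamma/8$, so $F(X)\le\gamma/4$ with probability at least $1/2$. A phase makes $\lceil L\rceil$ independent runs. It estimates $F_0+F_1$ at all these draws to within $\gamma/8$ and keeps the best one. With probability at least $1-1/L^2$, the result satisfies $F\le\gamma/2$.

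There are at most $L$ phases. The last output has $F\le\epsilon$, and Lemma~\ref{ext} turns it into a $2\epsilon$-minimizer of $f$. Replacing $\epsilon$ by $\epsilon/2$ gives the stated accuracy.

It remains to count queries. Rounding and the selectors cost $\Ot(n)$ units. The blocks cost $\Ot(Tb^2\theta_0^\alpha+T\theta_0)$ units, which is $\Ot(n)$ by \eqref{par}. There are $\Ot(Tb)$ fine draws and $\Ot(Tb)$ estimated values. These bounds hold whether or not a run succeeds. The expected total is
\[
\Ot\Big(\frac{n^3}{h^2}+\frac{Tn^2h^2}{\epsilon^4}+\frac{Tb}{\epsilon^2}\Big)=\Ot\Big(\frac{n^{5/2}\sqrt T}{\epsilon^2}\Big)=\Ot\Big(\frac{n^\zeta}{\epsilon^2}\Big).
\]
Abort if $L$ times this bound is exceeded. All failure probabilities sum to at most $C/L\le1/4$.
\end{proof}

\begin{remark}
Repeating the algorithm and comparing the outputs raises the success probability to $1-\delta$, at the price of logarithmic factors in $1/\delta$. The expected error after $N$ queries is thus at most $n^{1.332}N^{-1/2}$, up to logarithmic factors in $n$ and $N$. For $N\ge n^{10/3}$, the average regret is at least of order $n^{4/3}N^{-1/2}$ in the worst case \citep{RH}.
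\end{remark}

\begin{thebibliography}{99}\small
\bibitem[Abernethy et al.(2014)]{ALST} J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
\bibitem[Agarwal et al.(2013)]{AFHKR} A. Agarwal, D. Foster, D. Hsu, S. Kakade and A. Rakhlin. Stochastic convex optimization with bandit feedback. \emph{SIAM J. Optim.} 23, 2013.
\bibitem[Allen-Zhu(2018)]{AZ} Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
\bibitem[Bakhtiari et al.(2026)]{BJLR} A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
\bibitem[Belloni et al.(2015)]{BLNR} A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing. COLT, 2015.
\bibitem[Beskos et al.(2006)]{BPRF} A. Beskos, O. Papaspiliopoulos, G. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 2006.
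\bibitem[Bizeul and Klartag(2025)]{BK} P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
\bibitem[Bubeck et al.(2020)]{BKLLS} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
\bibitem[Carpentier(2024)]{Car} A. Carpentier. A simple and improved algorithm for noisy, convex, zeroth-order optimisation. arXiv:2406.18672.
\bibitem[Chen et al.(2026)]{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. Preprint, 2026.
\bibitem[Chen et al.(2022)]{CCSW} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
\bibitem[Fokkema et al.(2024)]{FHLM} H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
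\bibitem[Giles(2008)]{Gil} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
\bibitem[Harg\'e(2004)]{Har} G. Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Relat. Fields} 130, 2004.
\bibitem[Kalai and Vempala(2005)]{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.} 71, 2005.
\bibitem[Lan(2016)]{Lan} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.} 159, 2016.
\bibitem[Lattimore(2020)]{Lat} T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. \emph{Math. Stat. Learn.} 2, 2020.
\bibitem[Lee et al.(2021)]{LST} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
\bibitem[Liang et al.(2014)]{LNR} T. Liang, H. Narayanan and A. Rakhlin. On zeroth-order stochastic convex optimization via random walks. arXiv:1402.2667.
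\bibitem[Loginov et al.(2026)]{Log} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
\bibitem[Mart\'inez-Rubio and Guzm\'an(2026)]{MG} D. Mart\'inez-Rubio and C. Guzm\'an. Stable movement for nondual Lipschitz convex optimization. arXiv:2609.20701.
\bibitem[Milman(2015)]{Mil} E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. \emph{Int. Math. Res. Not.}, 2015.
\bibitem[Obozov et al.(2027)]{ODG} M. Obozov, D. Dvinskikh and A. Gasnikov. Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.
\bibitem[Pisier(1986)]{Pis86} G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
\bibitem[Pisier(1989)]{Pis89} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
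\bibitem[Rajaraman and Han(2026)]{RH} N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
\bibitem[Sellke(2020)]{Sel} M. Sellke. Chasing convex bodies optimally. SODA, 2020.
\bibitem[Shamir(2013)]{Sha} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
\bibitem[Tropp(2012)]{Tro} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\end{thebibliography}

\end{document}
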